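\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\cq}{{\mathcal{Q}}}
\newcommand{\ct}{{\mathcal{T}}}
\newcommand{\cu}{{\mathcal{U}}}
\newcommand{\cj}{{\mathcal{J}}}
\newcommand{\cd}{{\mathcal{D}}}
\newcommand{\cp}{{\mathcal{P}}}
\newcommand{\one}{{\mathbf{1}}}

\allowdisplaybreaks

\begin{document}

\title{Capacity Results for Semantic Private Information Retrieval with Colluding Servers and Unequal Download Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider semantic private information retrieval with $T$ colluding servers (Sem-TPIR) when each of the $N$ servers has its own cost per downloaded symbol. The known capacity of Sem-TPIR is the case of equal costs. We bound the capacity per unit cost by a water-filling recursion, under a regularity condition on the costs. This condition holds if the $T$ cheapest servers cost the same, or if all costs are within a factor $3N/(2N+T)$. For regular costs and any number of messages, the bound is the exact capacity if the message lengths, from the second one on, fall by a factor of at least $3$ (at least $2$ if $T=1$). It is exact for all lengths if the recursion selects the same $m\geq 2T$ servers at every step, or if the costs are equal. We also find the entire region of per-server downloads for two messages, and for $T=1$ under the above decay, and we find all capacity-achieving download vectors for $N\geq 2T$. Finally, a non-Shannon inequality shows that the bound is not always tight for equal lengths.
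\end{abstract}

\section{Introduction}
Private information retrieval (PIR), which originates in \cite{chor}, asks how a user can fetch one of $K$ messages held by $N$ servers while hiding its index. For messages of equal length, the capacity was determined in \cite{c_pir}, and in \cite{c_tpir} when any $T$ servers may pool their queries. In \cite{semantic_pir}, the messages were allowed to have lengths $L_1\geq\dots\geq L_K$ and arbitrary priors. In \cite{sem_tpir}, Nomeir, Aytekin and Ulukus combined these two extensions (Sem-TPIR) and proved that the capacity is
\begin{align}\label{old}
\frac{\mathbb{E}[L]}{L_1+\frac{T}{N}L_2+\dots+(\frac{T}{N})^{K-1}L_K}.
\end{align}
This gives the least total download. It does not say how the download can be divided among the servers, or what is optimal when some servers are more expensive than others. The closest work on that question is by Banawan and Ulukus \cite{asym}, who treat $T=1$ and equal lengths under prescribed traffic ratios. Their bounds agree for $K=2,3$, and leave a gap already for $N=2$, $K=4$. Unequal downloads also occur in \cite{zhangxu,xuzhang}, where they reduce the sub-packetization, and in \cite{patterns}, where they are adapted to a collusion pattern. These three works minimize the total download.

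Here, a symbol from server $n$ costs $\gamma_n$, and we extend \eqref{old} to a capacity per unit cost. Theorem~\ref{main} gives a converse for all lengths and all costs that are regular in the sense of \eqref{regular}. It gives matching schemes when the lengths decay geometrically, and for all lengths under a further condition on the costs. The capacity \eqref{old} is a special case for all $N$, $T$, $K$ and all lengths. Theorem~\ref{two} settles $K=2$ without any condition. Theorem~\ref{strict} shows that regularity alone does not make the converse tight, and also that the upper bound of \cite{asym} is not the capacity for $N=2$, $K=4$.

We use the random precoding of \cite{c_tpir} and two ideas of \cite{asym}. The first is that expensive servers should return only long sums. The second is to bound their answers in the converse directly by their downloads. The main new ingredients are a converse that accounts for cost differences inside a colluding set, and a scheme in which the surplus symbols of the longer messages cancel the interference in the long sums.

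\section{Problem Formulation}
Let $K\geq 2$ and $1\leq T<N$. Let $L_1\geq\dots\geq L_K$ be positive integers, and put $L_{K+1}=0$. A scheme chooses a finite field $\mathbb{F}_q$ and a positive integer $\alpha$. Every server stores the independent messages $W_1,\dots,W_K$, where $W_k$ is uniform on $\mathbb{F}_q^{\alpha L_k}$. Message $k$ is requested with probability $p_k>0$, and $\mathbb{E}[L]=\sum_k p_kL_k$. Entropies are in $q$-ary units.

To retrieve $W_\theta$, the user sends server $n$ a query $Q_n^{[\theta]}$ from a finite set. The collection $\cq=\{Q_n^{[\theta]}: n\in[N],\theta\in[K]\}$ is independent of the messages. The answer $A_n^{[\theta]}$ is a fixed function of $Q_n^{[\theta]}$ and the messages, and the possible answers to a given query form a prefix-free set of $q$-ary strings. Privacy and decodability require, for all $\theta,\theta'\in[K]$ and all $\ct\subset[N]$ with $|\ct|=T$,
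\begin{align}
Q_\ct^{[\theta]}&\sim Q_\ct^{[\theta']},\label{privacy}\\
H(W_\theta\mid A_{[N]}^{[\theta]},Q_{[N]}^{[\theta]})&=0,\label{decode}
\end{align}
where $\sim$ denotes equality in distribution. Schemes need not be linear.

Let $\alpha D_n$ be the expected length of the answer of server $n$. By \eqref{privacy}, it does not depend on $\theta$. The \emph{download region} $\cd$ is the closure of the set of vectors that are coordinatewise at least $D=(D_1,\dots,D_N)$ for some scheme. We label the servers so that the costs satisfy $0<\gamma_1\leq\dots\leq\gamma_N$. The least cost and the capacity per unit cost are
\begin{align}
\Gamma(\gamma)=\min_{D\in\cd}\ \gamma\cdot D,\qquad C(\gamma)=\frac{\mathbb{E}[L]}{\Gamma(\gamma)}.
\end{align}

\begin{remark}
For $\gamma=(1,\dots,1)$, this is the problem of \cite{sem_tpir}. The factor $\alpha$ plays the role of the assumption made there that the lengths are multiples of $N^K$.
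\end{remark}

\section{Main Results}
For $t\geq0$, let
\begin{align}
m(t)=|\{n:\gamma_n\leq t\}|,\qquad \phi(t)=\sum_{n=1}^N(t-\gamma_n)^+,
\end{align}
so that $\phi(t)=\int_0^t m(s)\,ds$. Put $\lambda_1=(\gamma_1+\dots+\gamma_T)/T$. For $k\geq2$, define the water level $\lambda_k$ and the number $m_k$ of servers that it reaches by
\begin{align}\label{water}
\phi(\lambda_k)=T\lambda_{k-1},\qquad m_k=m(\lambda_k).
\end{align}
We call the costs \emph{regular} if
\begin{align}\label{regular}
\lambda_2\leq 2\gamma_1\quad\text{and}\quad \lambda_3\leq 2\lambda_2-\gamma_T.
\end{align}

\begin{theorem}\label{main}
For regular costs and arbitrary lengths,
\begin{align}\label{formula}
C(\gamma)\leq\frac{\mathbb{E}[L]}{\gamma_1(L_1-L_2)+\sum_{k=2}^K\lambda_k(L_k-L_{k+1})}.
\end{align}
Equality holds if, in addition, one of the following is true.
\begin{enumerate}
\item[(i)] $L_k\geq(1+2\rho)L_{k+1}$ for $2\leq k<K$, where $\rho=T/\max\{m_3,T+1\}$.
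\item[(ii)] $m_2=m_K=m$, and either $m\geq 2T$ or $\gamma_1=\gamma_m$.
\end{enumerate}
\end{theorem}

The factor $1+2\rho$ is always below $3$, and it is at most $2$ for $T=1$. Case (ii) places no condition on the lengths.

\begin{theorem}\label{two}
For $K=2$ and all costs and lengths,
\begin{align}
C(\gamma)=\frac{\mathbb{E}[L]}{\gamma_1(L_1-L_2)+\min\{2\gamma_1,\lambda_2\}L_2}.
\end{align}
\end{theorem}

\begin{theorem}\label{strict}
For $N=2$, $T=1$, $K=4$, equal lengths, and the regular costs $\gamma=(2,5)$, the inequality \eqref{formula} is strict.
\end{theorem}

The next lemma gives simple sufficient conditions for regularity. In particular, all costs are regular when $T=1$.

\begin{lemma}\label{reg}
(a) The costs are regular if $\gamma_1=\gamma_T$, or if $\gamma_N\leq\frac{3N}{2N+T}\gamma_1$. (b) If $\lambda_2\leq2\gamma_1$, then $\gamma_T<\lambda_2<\lambda_3<\cdots$, and hence $T\leq m_2\leq m_3\leq\cdots$.
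\end{lemma}

\begin{IEEEproof}
(a) In the first case, $\phi(2\gamma_1)\geq T\lambda_1$, so $\lambda_2\leq2\gamma_1$. In the second case, $\phi((1+\frac TN)\gamma_N)\geq T\lambda_1$, so $\lambda_2\leq(1+\frac TN)\gamma_N$. Either way, $\lambda_2+\gamma_T\leq3\gamma_1$, which gives the first condition in \eqref{regular}. Since $\phi$ is convex and $\phi(\gamma_T)=T(\gamma_T-\lambda_1)$,
\begin{align}
\phi(2\lambda_2-\gamma_T)&\geq2\phi(\lambda_2)-\phi(\gamma_T)\nonumber\\
&=T(3\lambda_1-\gamma_T)\geq T\lambda_2=\phi(\lambda_3),
\end{align}
which gives the second.

(b) Each term of $\phi(\lambda_2)$ is at most $\gamma_1$, and their sum is at least $T\gamma_1$. Thus, at least $T$ terms are positive, and $\lambda_2>\gamma_T\geq\lambda_1$. The rest follows from \eqref{water} by induction.
\end{IEEEproof}

\section{Corollaries and Discussions}
For unit costs, we have $m_k=N$ and $\lambda_k=1+\frac TN\lambda_{k-1}$, and case (ii) applies. This gives the first corollary.

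\begin{corollary}
For all lengths, $C(1,\dots,1)$ equals \eqref{old}.
\end{corollary}

We next describe the optimal download vectors. Given any integers $T\leq m_2\leq\dots\leq m_K\leq N$, put $\delta_{K+1}=0$ and define $\delta_K,\dots,\delta_2$ by
\begin{align}\label{delta}
m_k\delta_k=L_k-L_{k+1}+T\delta_{k+1}.
\end{align}
Adding these equations gives
\begin{align}\label{count}
L_k=m_k\delta_k+\sum_{i>k}(m_i-T)\delta_i,\qquad 2\leq k\leq K.
\end{align}
With $\one_j$ denoting the indicator vector of $[j]$, let
\begin{align}\label{loads}
D(\bm m)=(L_1-L_2)\one_1+\delta_2\one_T+\sum_{k=2}^K\delta_k\one_{m_k}.
\end{align}
If the $m_k$ are those of \eqref{water}, then $\gamma\cdot\one_{m_k}=m_k\lambda_k-T\lambda_{k-1}$. Also, $\gamma\cdot\one_T=T\lambda_1$. Hence, by \eqref{delta},
\begin{align}\label{cost}
\gamma\cdot D(\bm m)=\gamma_1(L_1-L_2)+\sum_{k=2}^K\lambda_k(L_k-L_{k+1}).
\end{align}

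\begin{corollary}\label{region}
In each of the following cases, $\cd$ is $\mathbb{R}_+^N$ plus the convex hull of all coordinate permutations of the listed vectors.
\begin{enumerate}
\item[(a)] $K=2$: the vector $(L_1+L_2)\one_1$ and all $D(\bm m)$.
\item[(b)] $T=1$ and $L_k\geq2L_{k+1}$ for $2\leq k<K$: all $D(\bm m)$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
The vector $(L_1+L_2)\one_1$ corresponds to downloading both messages from server 1. Section~\ref{first} achieves the other vectors over every large enough field. By time sharing, the polyhedron lies in $\cd$. By Theorems~\ref{main} and~\ref{two} and \eqref{cost}, every positive cost vector has the same minimum over the two sets. Thus, no point of $\cd$ can be separated from the polyhedron.
\end{IEEEproof}

The next corollary identifies the ways in which \eqref{old} can be attained. Let $\Lambda_k=\sum_{i\geq k}(T/N)^{i-k}L_i$, so that $\Lambda_1$ is the least total download.

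\begin{corollary}\label{face}
Suppose that $N\geq2T$, or that $L_k\geq(1+2T/N)L_{k+1}$ for $2\leq k<K$. Then, the vectors $D\in\cd$ with $\sum_nD_n=\Lambda_1$ are exactly those of the form
\begin{align}\label{polytope}
D_n=\frac{\Lambda_2}{N}+\frac{\Lambda_2-\Lambda_3}{N}\,u_n+(L_1-L_2)v_n,
\end{align}
where $u,v\in[0,1]^N$, $\sum_nu_n=T$ and $\sum_nv_n=1$.
\end{corollary}

\begin{IEEEproof}
Let $\cp$ be the polytope \eqref{polytope}, whose points all have sum $\Lambda_1$. For $\bm m=(N,\dots,N)$, we have $N\delta_k=\Lambda_k-\Lambda_{k+1}$, so $D^*=D(\bm m)$ is the point with $u=\one_T$ and $v=\one_1$. It minimizes $z\cdot D$ over $\cp$ whenever $z_1\leq\dots\leq z_N$. Therefore, every vertex of $\cp$ is a permutation of $D^*$. Section~\ref{scheme} achieves $D^*$, so $\cp\subseteq\cd$.

Conversely, let $D\in\cd$ have sum $\Lambda_1$. Take any $z\in\mathbb{R}^N$, and relabel the servers so that $z$ is nondecreasing. For small $\epsilon>0$, the costs $\gamma_n=1+\epsilon z_n$ are regular and have $m_k=N$. By \eqref{formula} and \eqref{cost}, $\gamma\cdot D\geq\gamma\cdot D^*$, that is, $z\cdot D\geq z\cdot D^*$. As $z$ is arbitrary, $D\in\cp$.
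\end{IEEEproof}

\begin{remark}
For $N=2$, $K=4$ and traffic ratios $(\frac58,\frac38)$, the upper bound of \cite{asym} equals $\frac12$. With messages of length $4$, this rate corresponds to $D=(5,3)$, which would meet \eqref{formula} for $\gamma=(2,5)$. By Theorem~\ref{strict}, the capacity at these ratios is strictly below $\frac12$.
\end{remark}

\begin{remark}
For $K\geq3$, we do not determine the capacity for costs that are not regular, nor in general for regular costs outside cases (i) and (ii).
\end{remark}

\section{Achievable Schemes}\label{scheme}
We take $\alpha$ so that all counts below are integers, absorb it into the lengths, and take $q>\max\{N,L_1\}$. For every $\theta$, the user downloads the same $L_1-L_2$ symbols of $W_1$ from server 1. We may therefore assume that $L_1=L_2$.

As in \cite{c_tpir}, the user draws independent uniform invertible matrices $G_i$ and sets $W_i'=G_iW_i$. A \emph{fresh symbol} is a coordinate of $W_i'$ that has not been used yet. Each downloaded symbol is called a \emph{row}. A row has a \emph{support} $S\subseteq[K]$, and it is the sum of one \emph{term} for each $i\in S$, which is a linear form in $W_i'$. Every term of the desired message is a fresh symbol. We fix distinct $\beta_1,\dots,\beta_N\in\mathbb{F}_q$. Privacy is proved in Section~\ref{priv}.

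\subsection{Decaying Lengths}\label{first}
Fix any $T\leq m_2\leq\dots\leq m_K\leq N$, and let $x_k$ be the sum of the $\delta_i$ with $i>k$ and $m_i>T$. We achieve $D(\bm m)$ whenever
\begin{align}\label{slack}
2Tx_k\leq m_k\delta_k,\qquad 2\leq k\leq K.
\end{align}
By \eqref{cost} and Lemma~\ref{decay} below, this proves achievability in case (i). Since \eqref{slack} is automatic for $K=2$, it also proves achievability in Theorem~\ref{two} when $\lambda_2\leq2\gamma_1$. When $K=2$ and $\lambda_2>2\gamma_1$, the user downloads both messages from server 1.

\begin{lemma}\label{decay}
The length condition in case (i) implies \eqref{slack}.
\end{lemma}

\begin{IEEEproof}
We use downward induction, starting from $x_K=0$. If $m_{k+1}=T$, then $x_k=x_{k+1}$ and $m_k\delta_k\geq m_{k+1}\delta_{k+1}$, which suffices. Otherwise, $\rho m_i\geq T$ for all $i>k$. Then, $\rho m_{k+1}\delta_{k+1}$ is at least $T\delta_{k+1}$, and by induction it is at least $2\rho Tx_{k+1}$. By \eqref{count},
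\begin{align}
L_k-L_{k+1}&\geq2\rho L_{k+1}\nonumber\\
&\geq2\rho m_{k+1}\delta_{k+1}+2(1-\rho)Tx_{k+1}\nonumber\\
&\geq T\delta_{k+1}+2Tx_{k+1}.
\end{align}
Adding $T\delta_{k+1}$ to both sides gives \eqref{slack}.
\end{IEEEproof}

Put $m_1=m_2$. We describe the scheme for $\theta\neq2$. For $\theta=2$, the roles of $W_1$ and $W_2$ are exchanged.

\emph{Step 1 (Supports):} For each $k\geq2$, there are $\delta_k$ \emph{blocks} of level $k$. In a block of level 2, each server $n\leq T$ returns two rows, with supports $\{1\}$ and $\{2\}$. Each server $T<n\leq m_2$ returns one row, with support $\{1,2\}$.

A block of level $k\geq3$ has a label $(r_1,\dots,r_{k-1})$ with $r_i\in\{0,\dots,m_i-1\}$, and all labels occur equally often. Each server $n\leq m_k$ returns one row. Its support is $[k]$, except that an index $i<k$ is omitted when $n\leq m_i$ and
\begin{align}\label{omit}
\begin{cases}
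r_i<T,&\text{if }i\neq\theta,\\
(r_i+n)\bmod m_i<T,&\text{if }i=\theta.
\end{cases}
\end{align}
The downloads are those in \eqref{loads}. In every block of level $k>\theta$, exactly $T$ of the rows that contain $k$ omit $\theta$, and they are at servers $n\leq m_\theta$. By \eqref{count}, the desired message has exactly $L_\theta$ terms.

\emph{Step 2 (Messages $i<\theta$):} This step is needed only for $\theta\geq3$. Let $d_i=(m_i+T)\delta_i/2$ for $i\geq2$, and let $d_1=d_2$. Note that $d_i\leq L_i$. For each $i<\theta$, take a polynomial $P_i$ of degree less than $d_i$ whose coefficients are fresh symbols of $W_i'$. Assign distinct nonzero field elements to the terms of message $i$. In each block of level 2, the two terms at a given server receive the same element. The term with element $z$ is $P_i(z)$ if $i\neq2$, and $z^eP_2(z)$ if $i=2$, where $e=(m_2-T)\delta_2/2$.

\emph{Step 3 (Messages $i>\theta$):} Let $g$ be a block of level $k>\theta$. Define
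\begin{align}
O_g&=\{i:\theta<i<k,\ r_i<T\},\\
S_g&=\{\theta+1,\dots,k\}\setminus O_g.
\end{align}
For each $i\in S_g$, take a polynomial $f_{g,i}$ of degree less than $T$ whose coefficients are fresh symbols of $W_i'$. Put $f_g=\sum_{i\in S_g}f_{g,i}$. There are enough fresh symbols, because \eqref{count} gives
\begin{align}
T\delta_i+T\Big(1-\frac{T}{m_i}\Big)\sum_{k>i}\delta_k\leq L_i.
\end{align}
For each $i\in O_g$ with $m_i<m_k$, choose a \emph{helper} block $g(i)$ of level $i$, so that no block is chosen twice overall. This is possible since at most $Tx_i/m_i\leq\delta_i$ helpers of level $i$ are needed. In the row of $g$ at server $n$ that contains $k$, the terms of the messages $i>\theta$ are those of
\begin{align}\label{aligned}
f_g(\beta_n)+\sum_{i\in O_g:\ m_i<n}f_{g(i)}(\beta_n).
\end{align}
This agrees with Step 1. Indeed, $f_{g(i)}$ involves message $i$, and any other message $j$ in it has $\theta<j<i$. For such $j$, we have $m_j\leq m_i<n$, so $j$ is not omitted at server $n$.

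\emph{Step 4 (Decoding):} If $\theta\geq3$, the user first recovers $P_1$ and $P_2$ from the blocks of level 2. By linearity, it suffices to check that both are zero if all these rows are zero. In that case, $P_1$ and $P_2$ vanish at the $T\delta_2$ elements that these blocks use at servers $1,\dots,T$. Dividing out these roots leaves polynomials $U_1,U_2$ of degree less than $d_2-T\delta_2=e$. The remaining $2e$ rows show that $U_1(z)+z^eU_2(z)$ has $2e$ roots, so $U_1=U_2=0$.

Next, for $i=3,\dots,\theta-1$ in turn, the blocks of level $i$ provide $m_i\delta_i\geq d_i$ values of $P_i$, once the earlier messages are subtracted. The user can now remove all terms of the messages $i<\theta$.

In each block $g$ of level $k>\theta$, the $T$ rows that omit $\theta$ are at servers $n\leq m_\theta$, so they contain no helper terms. They determine $f_g$. Knowing every $f_g$, the user subtracts \eqref{aligned} wherever it occurs and obtains all $L_\theta$ symbols of $W_\theta'$.

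\subsection{Arbitrary Lengths}\label{second}
Now, let $m_2=\dots=m_K=m$ and $r=T/m$. We cut the messages into layers. For $k\geq2$, layer $k$ contains $m\ell_k=L_k-L_{k+1}$ symbols of each of $W_1,\dots,W_k$. The layers are retrieved with independent randomness. If $\theta>k$, the user acts in layer $k$ as if $\theta=1$. Within a layer, we use a sum structure of the type in \cite{c_tpir,zhangxu,xuzhang}, which we verify here.

Let $u\in[0,1]^m$ have sum $T$. For every support $S\subseteq[k]$ of size $s\geq1$, server $n\leq m$ returns
\begin{align}
a_n(s)=\ell_k\big[r^{k-s}(1-r)^{s-1}+(-1)^{s-1}r^{k-2}(u_n-r)\big]
\end{align}
rows. These numbers are nonnegative if all $u_n=r$. They are also nonnegative for every $u$ if $r\leq\frac12$, since then $r^{k-s}(1-r)^{s-1}$ is at least $r^{k-1}$ for odd $s$, and at least $r^{k-2}(1-r)$ for even $s$. Each message has $\sum_{n,s}\binom{k-1}{s-1}a_n(s)=m\ell_k$ terms. For $s<k$, put $b(s)=\ell_kr^{k-s-1}(1-r)^{s-1}$. Then,
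\begin{align}
a_n(s)+a_n(s+1)=b(s),\qquad\sum_{n=1}^ma_n(s)=Tb(s).
\end{align}

For each nonempty $S\not\ni\theta$, deal the rows of support $S$ cyclically into $b(|S|)$ blocks, one server after another. Each block receives $T$ rows from distinct servers. Complete the blocks with the rows of support $S\cup\{\theta\}$, so that each has one row per server.

In a block $g$, the term of message $i\in S$ at server $n$ is $f_{g,i}(\beta_n)$, where $f_{g,i}$ has degree less than $T$ and fresh coefficients. This spends $T$ fresh symbols on $m\geq T$ terms, so there are enough of them. The $T$ rows of support $S$ determine $\sum_if_{g,i}$, and hence all desired terms in the block. The rows of support $\{\theta\}$ supply the other desired terms.

In layer $k$, server $n$ returns
\begin{align}
\sum_{s=1}^k\binom ksa_n(s)=\ell_k\big(1+r+\dots+r^{k-2}+r^{k-2}u_n\big)
\end{align}
rows. By \eqref{delta}, $\delta_j=\sum_{k\geq j}r^{k-j}\ell_k$, so the total over these layers is $\sum_{j\geq2}\delta_j+\delta_2u_n$. If $m\geq2T$, the choice $u=\one_T$ gives $D(\bm m)$. If $\gamma_1=\gamma_m$, the choice $u_n=r$ has the same cost as $D(\bm m)$. This proves achievability in case (ii).

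\section{Illustrative Examples}
\subsection{Example 1}
Let $N=2$, $T=1$, $\gamma=(2,5)$, and let the lengths be $(16,16,8,4)$. Then, $(\lambda_2,\lambda_3,\lambda_4)=(4,\frac{11}2,\frac{25}4)$, $\bm m=(1,2,2)$ and $(\delta_2,\delta_3,\delta_4)=(11,3,2)$. Write $a,b,c,d$ for the precoded messages. For every $\theta$, server 1 returns
\begin{align}
a_1,\dots,a_{11},\ \ b_1,\dots,b_{11},\ \ c_1,c_2,c_3,\ \ d_1,\ \ c_4+d_2.
\end{align}
Server 2 returns the five rows in Table~\ref{tab}, where uncoded symbols suffice in place of the polynomials.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|}
\hline
$\theta=1$&$\theta=2$\\
\hline
$a_{11+i}+b_i+c_i$&$a_i+b_{11+i}+c_i$\\
$a_{15}+b_4+d_1$&$a_4+b_{15}+d_1$\\
$a_{16}+b_5+c_4+d_2$&$a_5+b_{16}+c_4+d_2$\\
\hline
$\theta=3$&$\theta=4$\\
\hline
$a_i+b_i+c_{4+i}$&$a_i+b_i+c_{3+i}$\\
$a_4+b_4+d_2$&$a_4+b_4+d_3$\\
$a_5+b_5+c_8+d_1$&$a_5+b_5+c_1+d_4$\\
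\hline
\end{tabular}
\vspace*{0.2cm}
\caption{Rows of server 2 in Example 1, with $i=1,2,3$.}
\label{tab}
\end{table}

Thus, $D=(27,5)$, and the optimal cost is $79$. Splitting the least total download evenly, as in \cite{sem_tpir}, costs $92.75$. Downloading everything from server 1 costs $88$. By Theorems~\ref{main} and~\ref{strict}, any scheme that treats the layers separately costs more than $32+22+25=79$. Hence, coding across the layers is necessary here.

\subsection{Example 2}
Take $N=4$, $T=3$ and the lengths $(192,128,64)$ of \cite[Example~1]{sem_tpir}, with $\gamma=(2,2,2,3)$. Then, $(\lambda_2,\lambda_3)=(\frac{15}4,\frac{81}{16})$, $\bm m=(4,4)$ and $(\delta_2,\delta_3)=(28,16)$. The lengths do not satisfy (i), but \eqref{slack} holds, since $96\leq112$. The first scheme gives $D=(136,72,72,44)$, with the optimal cost $692$. The scheme of \cite{sem_tpir} has the same total download, $324$, and costs $729$.

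\section{Privacy Proof}\label{priv}
Each query lists the rows sorted by support. A term $vW_i'$ is specified by the vector $vG_i$. We check two properties.

\emph{The multiset of supports at each server does not depend on $\theta$.} This is immediate in the second scheme. In the first scheme, for fixed $n$, the shift $r_\theta\mapsto(r_\theta+n)\bmod m_\theta$ in \eqref{omit} only permutes the labels. Since $m_1=m_2$, the multiset is also unchanged when messages 1 and 2 are exchanged.

\emph{The terms of each message at any $T$ servers are linearly independent.} This is clear for the desired message. For a set $\ct$ of $T$ servers and a fixed $i$, the forms $f_{g,i}(\beta_n)$, over all $g$ and all $n\in\ct$, are independent because Vandermonde matrices are invertible. This covers the second scheme.

In Step 3 of the first scheme, the polynomial of a block of level $j$ occurs in at most one row at server $n$. It occurs in its own block if $n\leq m_j$, and at most once as a helper if $n>m_j$. Hence, the terms of a message $i>\theta$ are sums of disjoint nonempty sets of the above forms, and they are independent.

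In Step 2, the number of terms of message $i\geq2$ at one server is at most
\begin{align}
\max\Big\{\delta_i+\Big(1-\frac T{m_i}\Big)x_i,\ x_i\Big\}\leq\frac{d_i}{T},
\end{align}
by \eqref{slack}. Message 1 has the same counts as message 2. Thus, $T$ servers see at most $d_i$ evaluations of $P_i$ at distinct points, up to nonzero factors. These are independent.

Finally, if $V$ has independent rows, then $VG_i$ is uniform over the matrices of the same size with independent rows, as in \cite[Lemma~1]{c_tpir}. The $G_i$ are independent. Therefore, the distribution of any $T$ queries is determined by the supports, and \eqref{privacy} follows.

\section{Converse Proof}
Fix a scheme with download vector $D$. Throughout this section, entropies are conditioned on $\cq$ and divided by $\alpha$. For $S\subseteq[K]$ and $\cj\subseteq[N]$, define
\begin{align}
h_S^\theta(\cj)=H(A_\cj^{[\theta]}\mid W_S).
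\end{align}
Since $\cq$ is independent of the messages, this quantity depends on $\theta$ only through the distribution of $Q_\cj^{[\theta]}$. By \eqref{privacy}, we may drop the superscript when $|\cj|\leq T$. Let
\begin{align}
R_S=\max_{|\ct|=T}h_S(\ct),\qquad B(t)=\sum_{n>m(t)}D_n.
\end{align}
Then, $h_S^\theta([N])\geq R_S$ for every $\theta$, and
\begin{align}\label{integral}
\gamma\cdot D=\int_0^\infty B(t)\,dt.
\end{align}
For $\theta\notin S$, \eqref{decode} gives $h_S^\theta([N])=L_\theta+h_{S\cup\{\theta\}}^\theta([N])$. The answer of server $n$ has entropy at most $D_n$. Hence,
\begin{align}\label{basic}
B(t)\geq L_\theta+h^\theta_{S\cup\{\theta\}}([N])-h_S^\theta([m(t)]).
\end{align}
In subscripts, we write $1$, $2$ and $12$ for $\{1\}$, $\{2\}$ and $\{1,2\}$.

\subsection{Proof of the Bounds in Theorems~\ref{main} and~\ref{two}}
Assume that $\lambda_2\leq2\gamma_1$, so that Lemma~\ref{reg}(b) applies. Put $n_1=T$ and $n_k=m_k$ for $k\geq2$. For $|S|=k\geq1$, define
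\begin{align}\label{xi}
\xi_S=\min_{\substack{\cu\subseteq[n_k]\\|\cu|<T}}\ \max_{\substack{\cu\subset\ct\subseteq[n_{k+1}]\\|\ct|=T}}\frac{h_S(\ct)-h_S(\cu)}{T-|\cu|}\geq0.
\end{align}
For every $\cu\subseteq[n_k]$ with $|\cu|<T$, this definition gives
\begin{align}\label{extend}
R_S-h_S(\cu)\geq(T-|\cu|)\xi_S.
\end{align}
In particular, $R_S\geq T\xi_S$.

We use Han's inequality \cite{coverthomas}: for $1\leq b\leq a$, the joint entropy of $a$ variables is at most $a/b$ times the average joint entropy of $b$ of them. It remains true under conditioning.

\begin{lemma}\label{han}
If $|S|=k\geq1$ and $n_k\leq m\leq n_{k+1}$, then, for every $\theta$,
\begin{align}
h_S^\theta([m])\leq R_S+(m-T)\xi_S.
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $\cu$ attain the minimum in \eqref{xi}, and let $u=|\cu|$. Given $W_S$ and the answers from $\cu$, any $T-u$ answers from $[m]\setminus\cu$ have entropy at most $(T-u)\xi_S$. Han's inequality gives $h_S^\theta([m])\leq h_S(\cu)+(m-u)\xi_S$. Now, apply \eqref{extend}.
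\end{IEEEproof}

Let $\xi=\min\{\xi_1,\xi_2\}$. We bound $B(t)$ in four ranges.

\paragraph{Case 1: $0\leq t<\gamma_1$}
Here, $m(t)=0$ and $B(t)=B(0)$. By \eqref{basic} with $S=\emptyset$,
\begin{align}\label{case1}
B(0)\geq L_\theta+R_\theta\geq L_\theta+T\xi,\qquad\theta=1,2.
\end{align}

\paragraph{Case 2: $\gamma_1\leq t<\gamma_T$}
Let $j=m(t)$, so that $1\leq j<T$. Since $W_1$ and $W_2$ are independent, $I(A_{[j]};W_2)\leq I(A_{[j]};W_2\mid W_1)$. Equivalently,
\begin{align}
h_\emptyset([j])\leq h_1([j])+h_2([j])-h_{12}([j]).
\end{align}
Apply \eqref{basic} with $S=\emptyset$, once at $0$ with $\theta=1$, and once at $t$ with $\theta=2$. We obtain
\begin{align}\label{brackets}
B(0)+B(t)\geq{}&L_1+L_2+\big[R_2-h_2([j])\big]\nonumber\\
&+\big[h_1^1([N])-h_1([j])+h_{12}([j])\big].
\end{align}
The first bracket is at least $(T-j)\xi$ by \eqref{extend}. For the second, \eqref{xi} provides a set $\ct$ of size $T$ with $[j]\subset\ct\subseteq[m_2]$ and $h_1(\ct)-h_1([j])\geq(T-j)\xi$. Given $W_1$, all the answers carry at least as much information about $W_2$ as those from $\ct$. Thus,
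\begin{align}
h_1^1([N])-h_{12}^1([N])\geq h_1(\ct)-h_{12}(\ct).
\end{align}
The second bracket is therefore at least
\begin{align}
&(T-j)\xi+R_{12}-h_{12}(\ct)+h_{12}([j])\nonumber\\
&\quad\geq(T-j)\xi+R_{12}-h_{12}(\ct\setminus[j])\nonumber\\
&\quad\geq(T-j)\xi+j\xi_{12}.
\end{align}
The last step is \eqref{extend} for $\ct\setminus[j]\subseteq[n_2]$, which has $T-j<T$ elements. Substituting in \eqref{brackets},
\begin{align}\label{case2}
B(0)+B(t)\geq L_1+L_2+2(T-m(t))\xi+m(t)\xi_{12}.
\end{align}

\paragraph{Case 3: $\gamma_T\leq t\leq\lambda_2$}
By \eqref{basic} with $S=\{1\}$ and $\theta=2$, and by Lemma~\ref{han},
\begin{align}
B(t)\geq L_2+R_{12}-R_1-(m(t)-T)\xi_1.
\end{align}
Add $B(0)\geq L_1+R_1$. The same argument applies with messages 1 and 2 exchanged. The better of the two bounds is
\begin{align}\label{case3}
B(0)+B(t)\geq L_1+L_2+R_{12}-(m(t)-T)\xi.
\end{align}

We now combine the first three cases. Put $\sigma=T(\gamma_T-\lambda_1)$ and $\mu_2=\lambda_2-\gamma_T$. The integral of $m(t)$ is $\sigma$ over $[\gamma_1,\gamma_T]$, and $T\lambda_1-\sigma$ over $[\gamma_T,\lambda_2]$. We have
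\begin{align}
\int_0^{\lambda_2}B(t)\,dt={}&(2\gamma_1-\lambda_2)B(0)\nonumber\\
&+\int_{\gamma_1}^{\lambda_2}\big(B(0)+B(t)\big)\,dt.
\end{align}
Since $2\gamma_1-\lambda_2\geq0$, we may insert \eqref{case1} with $\theta=1$, together with \eqref{case2} and \eqref{case3}. The resulting coefficient of $\xi$ is
\begin{align}
T(2\gamma_1-\lambda_2)+2T(\lambda_1-\gamma_1)-T(2\lambda_1-\lambda_2)=0.
\end{align}
Consequently,
\begin{align}\label{top}
\int_0^{\lambda_2}B(t)\,dt\geq{}&\gamma_1(L_1-L_2)+\lambda_2L_2\nonumber\\
&+\mu_2R_{12}+\sigma\xi_{12}.
\end{align}

For $K=2$, this proves the bound in Theorem~\ref{two} when $\lambda_2\leq2\gamma_1$. If $\lambda_2>2\gamma_1$, replace each $\gamma_n$ by $\min\{\gamma_n,y\}$ for some $y\in[\gamma_1,\gamma_N]$. This cannot increase the cost of any scheme. The level $\lambda_2$ is continuous in $y$, and it is below $2\gamma_1$ at $y=\gamma_1$. So, for some $y$ it equals $2\gamma_1$, and \eqref{top} gives the required bound $\gamma_1(L_1+L_2)$.

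\paragraph{Case 4: $\lambda_{k-1}\leq t\leq\lambda_k$, with $3\leq k\leq K$}
We now use both conditions in \eqref{regular}. By \eqref{basic} with $S=[k-1]$ and $\theta=k$, and by Lemma~\ref{han},
\begin{align}\label{case4}
B(t)\geq L_k+R_{[k]}-R_{[k-1]}-(m(t)-T)\xi_{[k-1]}.
\end{align}
Put $\mu_k=\lambda_k-\lambda_{k-1}$ for $k\geq3$. Let $\sigma_3=\sigma$, and let $\sigma_k=0$ for $k\geq4$. By \eqref{water},
\begin{align}\label{mass}
\int_{\lambda_{k-1}}^{\lambda_k}(m(t)-T)\,dt=T(\mu_{k-1}-\mu_k)+\sigma_k.
\end{align}
We have $\mu_{k-1}\geq\mu_k$. For $k=3$, this is the second condition in \eqref{regular}. For $k\geq4$, it follows from \eqref{mass}, as $m(t)\geq T$. Integrating \eqref{case4} and using $T\xi_{[k-1]}\leq R_{[k-1]}$, we get
\begin{align}
\int_{\lambda_{k-1}}^{\lambda_k}B(t)\,dt\geq{}&\mu_kL_k+\mu_kR_{[k]}\nonumber\\
&-\mu_{k-1}R_{[k-1]}-\sigma_k\xi_{[k-1]}.
\end{align}
Add these inequalities, for $k=3,\dots,K$, to \eqref{top}. The terms in $R$ and $\xi$ cancel, apart from $\mu_KR_{[K]}=0$. By \eqref{integral},
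\begin{align}
\gamma\cdot D&\geq\gamma_1(L_1-L_2)+\lambda_2L_2+\sum_{k=3}^K(\lambda_k-\lambda_{k-1})L_k\nonumber\\
&=\gamma_1(L_1-L_2)+\sum_{k=2}^K\lambda_k(L_k-L_{k+1}).
\end{align}
This proves \eqref{formula}.

\subsection{Proof of Theorem~\ref{strict}}
We use the Zhang--Yeung inequality \cite{zhangyeung}. Any four discrete random variables satisfy
\begin{align}\label{zy}
2I(X;Y)\leq{}&I(U;V)+I(U;X,Y)\nonumber\\
&+3I(X;Y\mid U)+I(X;Y\mid V).
\end{align}
By averaging, it also holds under a common conditioning.

Normalize the message lengths to $4$. Since $\lambda_4=25/4$, equality in \eqref{formula} would give a sequence of schemes with $2D_1+5D_2\to25$. In each scheme, \eqref{privacy} lets us couple the four pairs of queries so that server 2 receives the same query for every $\theta$. Call its answer $Z$, and write $A^\theta=A_1^{[\theta]}$. The joint entropies of the messages and these five answers are bounded, so they converge along a subsequence. We work with the limits, which satisfy the Shannon inequalities and the conditional forms of \eqref{zy}.

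Fix an ordering $(i_1,i_2,i_3,i_4)$ of the messages. Let $f_s$ and $g_s$ be the entropies of $A^\theta$ and $Z$, respectively, given $W_{i_1},\dots,W_{i_s}$. They do not depend on $\theta$. For $0\leq s\leq3$, decodability gives
\begin{align}\label{step}
f_s+g_s&\geq H(A^{i_{s+1}},Z\mid W_{i_1},\dots,W_{i_s})\nonumber\\
&=4+H(A^{i_{s+1}},Z\mid W_{i_1},\dots,W_{i_{s+1}})\nonumber\\
&\geq4+\max\{f_{s+1},g_{s+1}\}.
\end{align}
Together with $g_0\geq g_1\geq g_2$, this yields
\begin{align}
25&\geq2f_0+5g_0\geq8+2(f_1+g_1)+g_2\nonumber\\
&\geq16+\tfrac32(f_2+g_2)\geq22+\tfrac34(f_3+g_3)\geq25.
\end{align}
Thus, equality holds throughout, also in \eqref{step}. This forces $f_3=g_3=2$, $f_2=g_2=g_1=3$ and $f_1=4$. Equality in \eqref{step} for $s=1$ and $s=2$ then shows that, for all distinct $i,j,k$,
\begin{align}
H(A^j\mid Z,W_i,W_j)&=0,\label{function}\\
I(A^k;Z\mid W_i,W_j)&=0.\label{indep}
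\end{align}

Take $X=A^1$, $Y=A^2$, $U=W_3$ and $V=W_4$. For $i=3,4$, \eqref{function} and \eqref{indep} give
\begin{align}
I(X;Y\mid W_2,W_i)\leq I(X;Z\mid W_2,W_i)=0.
\end{align}
By \eqref{function}, $H(X,Y\mid Z,W_1,W_2)=0$. Hence,
\begin{align}
I(U;X,Y\mid W_2)\leq I(W_3;Z\mid W_1,W_2)=g_2-g_3=1.
\end{align}
Also, $I(U;V\mid W_2)=0$. Therefore, conditioned on $W_2$, the right side of \eqref{zy} is at most $1$.

On the other hand, $I(U;X\mid W_2)=I(U;Y\mid W_2)=f_1-f_2=1$. It follows that
\begin{align}
I(X;Y\mid W_2)\geq{}&I(U;X\mid W_2)+I(U;Y\mid W_2)\nonumber\\
&-I(U;X,Y\mid W_2)\geq1.
\end{align}
So, the left side of \eqref{zy} is at least $2$. This contradiction proves Theorem~\ref{strict}.

\end{document}
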